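# Queue Explosion Is Unavoidable in Cooperative Relay Networks with Random Link Blockage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source that feeds cooperating relays must encode before it sees the fading on the second hop. Virtual queues indexed by fading states recover the lost rate, but their backlog is enormous. This paper shows that, in some networks with i.i.d. fading, every code and every queue-architecture pays a price of this kind. The networks are half-duplex, with $K$ relays, $K$ destinations and a noiseless first hop. Second-hop links are blocked independently, leaving $d$ links per destination on average, and the coherence time is fixed as $K$ grows. There are two main contributions. First, with Gaussian noise, finitely many symmetric fading levels and a peak power constraint, the capacity per destination stays bounded away from zero. Yet for every $\epsilon>0$ there is $\gamma>0$ such that, when $d=K^\gamma$, an $\epsilon$-fraction of it requires relay buffers and mean backlog $2^{\Omega(K^{\gamma/2})}$. Second, in the binary network with a small constant link probability, every code needs buffers of size $2^{\Omega(K)}$ to approach capacity. In both networks, a source that sees a fixed number of blocks ahead obtains constant throughput with constant buffers.

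## I. Introduction

Relays cooperate by making their signals combine in the air. The right signal for a relay depends on the data of several destinations and on the current second-hop fading. The source has the data, but it must address the relays before that fading is realized.

Jose and Vishwanath [1], extending [2], resolve this conflict with queues. Physical-layer packets wait at the relays until a state that supports them occurs, and a back-pressure algorithm keeps the queues stable. They identify the explosion in the number of queues as the main obstacle. Their remedy is to restrict the source to a small set of encoding schemes, which shrinks the rate region by an amount they leave open.

There are good reasons to hope that better coding would remove the explosion without this loss.

- A relay can store functions of many packets and combine them after seeing the state.
- The source learns each state afterwards and can repair the interference it caused. Stale state information is known to be very useful [3].
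- A destination can decode jointly over many blocks.

We prove lower bounds on buffers and backlog that hold when all of these are allowed.

Section II reviews earlier work, and Section III summarizes the results. Section IV gives the system model, and Section V gives achievable rates. Section VI states and proves the lower bounds. Section VII concludes.

## II. Background: Delay in Cooperative Relay Networks

Back-pressure [4] is throughput-optimal for packet networks. It was extended to decode-and-forward cooperation in [5] and to general forwarding schemes in [1], [2]. These results establish stability for a given family of schemes. They do not say how much backlog the best code needs. The hardness results for low-delay scheduling in [6] rest on computational assumptions.

On the physical-layer side, the two-hop downlink with a noiseless first hop is the cloud radio access model [7]. The closest setting to ours is that of Zhang and Simeone [8], where the relays have timely state information and the source has outdated information. They give achievable schemes at high signal-to-noise ratio.

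Very long delays also appear in aligned network diagonalization [9] and in ergodic interference alignment [10], [11]. For the single-hop interference channel, limits on what can be done with short delay are known for vector-space strategies [12] and for single-symbol phase alignment [13]. Those arguments use the structure of the scheme. We know of no earlier superpolynomial bound on the backlog of a cooperative relay network that holds for arbitrary codes.

This leaves the following question. Can a cooperative network with causal state information be operated at a constant fraction of its capacity with a backlog polynomial in its size?

## III. Main Results

The answer is "no", already for links that fade independently, as in the random-connection model of [14]. Let $B$ be the buffer size of a relay in bits, and let the coherence time be fixed as $K\to\infty$.

1. **Constant throughput is achievable** when $d\to\infty$. State-based queues achieve it with $\log B=O(Kd\log K)$. If the source sees a fixed number of blocks ahead, a constant $B$ suffices (Lemma 1).
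2. **In the Gaussian network, small buffers lose almost everything.** Every code with $\log(KB)=o(\sqrt d)$ has throughput at most $C\log d/\log K+o(1)$ per destination (Theorem 2).
3. **In the binary network, the price is exponential in $K$.** Let the link probability be a small enough constant and let $c$ be the first-hop rate. The capacity tends to $c/(c+1)$, but exceeding $c/(2c+1)$ by a fixed amount requires $B=2^{\Omega(K)}$. If destinations decode block by block without error, any fixed positive throughput requires this (Theorem 3).

The bounds for arbitrary codes carry over to the mean backlog of any queueing policy, even one with unlimited buffers (Corollary 4).

The key step is Lemma 6. Informally, a relay's stored content can be tailored in advance to only about $\log B$ of the $d$ destinations that it turns out to reach. The lemma resembles a matrix Chernoff bound [15] for conditional expectation operators. Those operators act in dimension $2^B$, so the usual bound would lose a term of order $B$. We lose only $\log B$, by using a hypothesis on mutual information.

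Several ingredients are borrowed. Optimizing over an auxiliary variable follows the concave-envelope method [16] and correlation rounding [17]. The trade-off between prediction and information is a form of the information bottleneck [18]. One step is an almost-orthogonality argument in the manner of Cotlar and Stein. The telescoping over groups of destinations is modeled on the converse in [3].

## IV. System Model

There are one source, $K$ relays and $K$ destinations. Time is divided into blocks $t=1,\dots,\tau$ of $T$ symbols. The second-hop fading matrix $\mathbf H[t]=(h_{kn}[t])$ has entries that are i.i.d. over $k$, $n$ and $t$. An entry is nonzero with probability $p\le 1/2$, and $d=pK\ge1$. Destination $k$ receives $Y_k[t]$ as follows.

- **AWGN network.** Nonzero gains follow a fixed symmetric law of unit second moment on a finite set $\mathcal F\subset\mathbb R\setminus\{0\}$, and
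$$Y_k[t]=\sum_n h_{kn}[t]X_n[t]+N_k[t]\in\mathbb R^T,\qquad |X_n[t]|^2\le PT/d .$$
The noises are independent standard Gaussian vectors.
- **Binary network.** Nonzero gains equal $1$, and $Y_k[t]=\sum_n h_{kn}[t]X_n[t]$ in $\mathbb F_2^T$.

All nodes share discrete common randomness $\Pi_0$. At the start of block $t$ they all know $\Pi_t=(\Pi_0,\mathbf H[1],\dots,\mathbf H[t])$. Given $\Pi_0$, the messages $W_1,\dots,W_K$ are independent and finite-valued. We write $W$ for their tuple. The pair $(W,\Pi_0)$ is independent of the fading and the noise.

The network is half-duplex, and $\Pi_t$ determines which hop is active. In a first-hop block, $X_n[t]=0$ and relay $n$ receives a string $L_n[t]$ of $cT$ bits, where $c$ is a positive integer. This string is an arbitrary function of $(W,\Pi_t)$. In a second-hop block, $L_n[t]$ is empty. We assume $H(W\mid\Pi_0)\le cKT\tau$, since the first hop cannot carry more.

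Relay $n$ has a buffer $M_n[t]$ that takes at most $2^B$ values, with $B\ge 1$, and is initially empty. Its input $X_n[t]$ is an arbitrary function of $(M_n[t],\Pi_t)$. Its next buffer content is an arbitrary function of $(M_n[t],L_n[t],\Pi_t)$. Storing $\Pi_t$ is free, and the length $\tau$ is unrestricted.

The *throughput* of a code, per destination and per symbol, is
$$R=\frac1{KT\tau}\sum_k I(W_k;Y_k\mid\Pi_\tau),\qquad Y_k=(Y_k[1],\dots,Y_k[\tau]).$$
By Fano's inequality, $R$ bounds the average rate of reliable communication. Conversely, an outer code over repeated uses achieves $R$ with the same buffers.

A code for the binary network *decodes block by block* if destination $k$ keeps only a function $\hat W_k[t]$ of $(Y_k[t],\Pi_t)$, and $\hat W_k[t]$ is almost surely also a function of $(W_k,\Pi_t)$. Its throughput is defined with $\hat W_k$ in place of $Y_k$. This is the error-free form of the packet-by-packet decoding in [1].

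### A. Notation

Logarithms are to base 2. Differential entropy is $h(\cdot)$, and binary entropy is $h_2(\cdot)$. The Euclidean norm is $|\cdot|$, and the $L^2$ norm of a random variable is $\|\cdot\|$. The parameters $T,P,c$ and the gain law are fixed, and implied constants may depend on them.

For a set $g$ of destinations, $\mathcal N(g)$ is the set of relays with a nonzero link to some member of $g$ in the current block. A set used as a subscript denotes the corresponding tuple.

We say that $U$ is *generated from* $\Theta$ if it is the finite-valued output of a channel with input $\Theta$ that uses fresh randomness. All maxima over such variables below are attained. Each objective is the mean of a continuous function of a posterior on a finite set, so Carathéodory's theorem applies, level by level when the variables are nested.

## V. Achievable Rates & Queue-Architecture

Let $R_0=1$ for the binary network. For the AWGN network, let
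$$R_0=1-h_2(q_0)>0,\qquad q_0=Q\Big(\sqrt{2P/(\pi(1+P))}\Big),$$
where $Q$ is the Gaussian tail function.

**Lemma 1.** *Let $d\to\infty$. Throughput $cR_0/(c+1)-o(1)$ is achievable*

*(a) with $B=cT$, if the source is told the next $c$ fading states in advance;*

*(b) in the causal model of Section IV, with $\log B=O(Kd\log K)$.*

*In the binary network both schemes decode block by block, and $c/(c+1)$ is the cut-set bound.*

*Proof.* We first design a packet for a given matrix $\mathbf H$. It carries $T$ data bits for each destination and occupies $T$ bits at each relay. It suffices to describe one symbol.

In the binary network, choose a maximal independent set of rows and solve for inputs that deliver the data bits of those destinations. A random row lies in a given subspace of codimension $j$ with probability at most $(1-p)^j$. So the expected number of unserved destinations is at most $\sum_{j\ge1}(1-p)^j\le K/d$.

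In the AWGN network, let $s_k\in\{\pm1\}$ be the data bits and put
$$X_n=\sqrt{P/d}\;\operatorname{sgn}\Big(\sum_j h_{jn}s_j\Big),$$
with ties broken by common coins. The variables $h_{kn}s_k\operatorname{sgn}(\sum_jh_{jn}s_j)$ are bounded and i.i.d. over $n$. They have second moment $p$ and mean
$$K^{-1}\,\mathbb E\Big|\sum_jh_{jn}\Big|=(1+o(1))K^{-1}\sqrt{2d/\pi}.$$
Hence $s_kY_k$ is asymptotically Gaussian with mean $\sqrt{2P/\pi}$ and variance $1+P$. The sign of $Y_k$ is wrong with probability $q_0+o(1)$.

For (a), alternate one first-hop block with $c$ second-hop blocks.

For (b), the source labels each of $m$ packets with an independent draw from the fading law and designs the packet for its label. The relays keep one virtual queue per label. In each of the next $m$ blocks they serve the queue of the current state, if it is nonempty.

With probability $1-o(1)$, a state has at most $2Kd$ nonzero entries. There are $m_0=2^{O(Kd\log K)}$ such states. By Cauchy–Schwarz, the expected number of unsent packets is at most $o(m)+\sqrt{2mm_0}$. This is $o(m)$ for $m=cKm_0$. ∎

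## VI. Lower Bounds on Buffers and Backlog

**Theorem 2.** *For the AWGN network there is a constant $C$, depending only on $P$ and the gain law, with the following property. Fix $T$ and $c$. If $K\to\infty$ and $\log(KB)=o(\sqrt d)$, then every sequence of codes satisfies*
$$R\le C\,\frac{\log d}{\log K}+o(1).$$

For example, if $d=(\log K)^3$, then polynomial buffers give $R\to0$. If $d=K^\gamma$, then any fixed throughput above $C\gamma$ requires $B=2^{\Omega(K^{\gamma/2})}$. By Lemma 1, the capacity does not vanish in either case.

**Theorem 3.** *Fix $T$, $c$ and $\epsilon>0$. There is $\gamma>0$ such that the following hold in the binary network whenever $p\le\gamma$, $d\ge1/\gamma$ and $B\le2^{\gamma d}$.*

*(a) Every code has $R\le c/(2c+1)+\epsilon$.*

*(b) Every code that decodes block by block has $R\le\epsilon$.*

To translate these bounds into queueing terms, let i.i.d. uniform data bits arrive at the source. For each destination, the arrival counts per block are i.i.d. with fixed mean $\lambda T$, where $0<\lambda\le c$. They are independent of the data, fading and noise, and all nodes may use them. A *policy* operates as in Section IV, but runs forever and has unlimited buffers. A bit is *backlogged* from its arrival until its destination outputs an estimate of it.

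**Corollary 4.** *Suppose that, given the arrival counts, each estimate is wrong with probability at most a fixed $\epsilon<1/2$. Let $\bar Q$ be the limit inferior over time of the expected total backlog, and put $\lambda'=\lambda(1-h_2(\epsilon))$. As $K\to\infty$:*

*(a) in the AWGN network with $d=K^\gamma$, if $\lambda'>C\gamma$ then $\bar Q=2^{\Omega(K^{\gamma/2})}$;*

*(b) in the binary network with a small enough constant $p$, if $\lambda'>c/(2c+1)$ then $\bar Q=2^{\Omega(K)}$.*

*Proof.* Assume $\bar Q<\infty$. Take a window of $\tau=\lceil\bar Q+1\rceil$ blocks at whose end the expected backlog is at most $\tau$. Put the earlier data, the earlier fading and the arrival counts up to the end of the window into $\Pi_0$. Let $W_k$ be the bits for destination $k$ that arrive in the window.

The policy is then a code with $B\le cT\tau$. Of the $K\lambda T\tau$ bits expected to arrive, a fraction at most $\epsilon+o(1)$ is wrong or missing. Fano's inequality and concavity of $h_2$ give $R\ge\lambda'-o(1)$. Now apply Theorems 2 and 3. ∎

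The proofs of the theorems use one standard estimate and two lemmas.

Seginer's theorem [19] applies to a matrix with i.i.d. centered entries. It bounds the expected squared operator norm by an absolute constant times the expected largest squared norm of a row or column. In the AWGN network with $d\ge\log K$, this is at most $\kappa d$, where $\kappa$ depends only on the gain law. Hence, with $C_0=\frac12\log(1+\kappa P)$,
$$\frac1K\sum_k\mathbb E|Y_k[t]|^2\le T(1+\kappa P),\qquad \frac1K\sum_k\big[h(Y_k[t])-h(N_k[t])\big]\le TC_0. \tag{1}$$
For the binary network, put $C_0=1$.

The first lemma constructs a genie of low rate. Once the genie has spoken, a random small group of nodes knows only a small part of any remaining information.

Partition the destinations into groups $g$ of size at most $2b$. Let
$$V_g[t]=\big(W_k,Y_k[1],\dots,Y_k[t-1]\big)_{k\in g},$$
and let $A_g$ be an independent random set distributed as $\mathcal N(g)$.

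**Lemma 5.** *Let $\eta>0$, and assume $d\ge\log K$ in the AWGN network. There are variables $G[t]=(U_1,\dots,U_t)$, with $U_t$ generated from $(W,\Pi_{t-1},G[t-1])$, such that*
$$I(W;G[\tau]\mid\Pi_\tau)=O(bd\tau/\eta). \tag{2}$$
*Moreover, conditionally on almost every value of $(\Pi_{t-1},G[t])$, every $U$ generated from $W$ satisfies*
$$\sum_g\frac{|g|}{K}\,\mathbb E_{A_g}\, I\big(U;V_g[t],M_{A_g}[t]\big)\le\eta\, I(U;W). \tag{3}$$

The second lemma concerns randomly chosen observers $Z_j$ of a variable $\Theta$. The function $f$ in it may be chosen after all the observers are known.

**Lemma 6.** *Let $\Theta$ be finite-valued with $H(\Theta)\le B'$, where $B'\ge1$. Let $\omega=(\omega_0,\dots,\omega_J)$ have independent finite-valued components and be independent of $\Theta$. Let $f(\omega,\Theta)$ be a complex vector with $|f|\le1$. For $1\le j\le J$, let $\omega_j$ determine a number $a_j\in\{0,1\}$ and a channel from $\Theta$ to an output $Z_j$. Here $\mathbb E$, $\|\cdot\|$ and $I$ are computed for fixed $\omega$, and $\mathbb E_\omega$ averages over $\omega$.*

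*Suppose that $D\ge1$, that $\sum_j\mathbb E_\omega a_j\le D$, and that*
$$\sum_j\mathbb E_\omega\big[a_jI(U;Z_j)\big]\le\eta D\,I(U;\Theta) \tag{4}$$
*for every $U$ generated from $\Theta$ by a channel that does not depend on $\omega$. Put $\ell=\lceil\log(D^2B')\rceil$. Then there are functions $f_j^\sharp(\omega,\Theta)$ with $\mathbb Ef_j^\sharp=0$ such that*
$$\sum_j\mathbb E_\omega\big[a_j\|f_j^\sharp\|^2\big]\le4\ell+16,\qquad \sum_j\mathbb E_\omega\Big[a_j\big\|\mathbb E[f-\mathbb Ef-f_j^\sharp\mid Z_j]\big\|^2\Big]\le28D\sqrt\eta. \tag{5}$$
*In particular,*
$$\sum_j\mathbb E_\omega\Big[a_j\big\|\mathbb E[f\mid Z_j]-\mathbb Ef\big\|^2\Big]\le8\ell+32+56D\sqrt\eta. \tag{6}$$

### A. Proof of Lemma 5

For a pair $\alpha=(g,A)$, let $Z_\alpha[t]$ consist of $V_g[t]$ and all strings $L_n[t']$ with $n\in A$ and $t'<t$. Give it the weight $w_\alpha=|g|\Pr(A_g=A)/(\eta K)$.

For each value of $(\Pi_{t-1},G[t-1])$, choose $U_t$, generated from $W$, to maximize
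$$\sum_\alpha w_\alpha I(U_t;Z_\alpha[t])-I(U_t;W)$$
under the conditional law. Suppose some $U$ violated (3) given a value of $U_t$. The buffers $M_A[t]$ are determined by $Z_\alpha[t]$ and $\Pi_{t-1}$. By the chain rule, appending $U$ on that event would then increase the objective. This proves (3).

The maximum is nonnegative, and later fading states are independent of all the variables involved. Therefore
$$
\begin{aligned}
I(W;G[\tau]\mid\Pi_\tau)&\le\sum_\alpha w_\alpha\sum_tI(U_t;Z_\alpha[t]\mid G[t-1],\Pi_\tau)\\
&\le\sum_\alpha w_\alpha I(G[\tau];Z_\alpha[\tau+1]\mid\Pi_\tau)\le\sum_\alpha w_\alpha I(W;Z_\alpha[\tau+1]\mid\Pi_\tau).
\end{aligned}
$$
The last mutual information is at most $I(W;Y_g\mid\Pi_\tau)+H(W_g\mid\Pi_0)+|A|cT\tau$. Using $|g|\le2b$, $\mathbb E|A_g|\le|g|d$ and (1), the total is at most $2b(C_0+c+cd)T\tau/\eta$. ∎

### B. Proof of Lemma 6

We reveal the observers in random order and track how well $f$ can be predicted at each of $\ell+1$ prices for information.

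Let $\sigma$ be an independent uniform permutation of $\{1,\dots,J\}$. Let $\mathcal A_r$ be the information $(\sigma(i),\omega_{\sigma(i)})_{i\le r}$. Write $\|\cdot\|_r^2$ for $\|\cdot\|^2$ averaged over $\omega$ given $\mathcal A_r$, and $\langle\cdot,\cdot\rangle_r$ for the corresponding inner product. Put
$$e_r(U)=\big\|\mathbb E[f\mid U]-\mathbb Ef\big\|_r^2\in[0,1].$$

**Step 1: optimal chains.** Let $\beta_i=D2^{-i}$, so that $\beta_\ell H(\Theta)\le1/D$. A *chain* is a tuple $(U_0,\dots,U_\ell)$ generated from $\Theta$ in which $U_i$ is a function of $U_{i+1}$. Its $r$-score is
$$\sum_{i=0}^\ell\big[e_r(U_i)-\beta_iI(U_i;\Theta)\big].$$
Let $v_r\in[0,\ell+1]$ be the maximum $r$-score, which is a function of $\mathcal A_r$.

Replacing a chain by $(\text{constant},U_0,\dots,U_{\ell-1})$ lowers the sum of the $e_r$ terms by at most $1$. It saves at least half of the information cost. So an optimal chain satisfies
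$$\sum_i\beta_iI(U_i;\Theta)\le2. \tag{7}$$
By Pinsker's inequality and $|f|\le 1$, it also has $e_{r'}(U_0)\le2I(U_0;\Theta)\le4/D$ for every $r'$.

**Step 2: the gain from one observer.** Fix $r\le J'=\lceil J/2\rceil$. Let $(U_i)$ be optimal for $r-1$, and put $j=\sigma(r)$. Given $\mathcal A_r$, for each $i<\ell$ choose $S_i$, generated from $U_{i+1}$, to maximize
$$e_r(U_i,S_i)-2\beta_iI(S_i;U_{i+1}\mid U_i).$$
Let $S_\ell=\Theta$, and put $\delta_i=e_r(U_i,S_i)-e_r(U_i)$ for $i\le\ell$. Comparison with a constant $S_i$ gives
$$\beta_iI(S_i;\Theta\mid U_i)\le\beta_iI(S_i;U_{i+1}\mid U_i)\le\delta_i/2\qquad(i<\ell).$$

Given $(U_i,S_i)$, the variables $S_0,\dots,S_{i-1}$ say nothing more about $\Theta$. So the chain $(U_i,S_0,\dots,S_i)_{i\le\ell}$ has an $r$-score that exceeds that of $(U_i)$ by at least $\frac12\sum_i\delta_i-1/D$.

Use this chain when $a_j=1$, and the old one otherwise. The $r$-score of the old chain has conditional mean $v_{r-1}$ given $\mathcal A_{r-1}$, and $\mathbb E_{\omega,\sigma}a_j\le D/J$. Hence
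$$\tfrac12\,\mathbb E_{\omega,\sigma}\Big[a_j\sum_i\delta_i\Big]\le\mathbb E_{\omega,\sigma}[v_r-v_{r-1}]+1/J. \tag{8}$$

Now define
$$\rho_i=\mathbb E[f\mid U_{i+1}]-\mathbb E[f\mid U_i,S_i]\quad(i<\ell),\qquad f^*=f-\mathbb Ef-\sum_{i<\ell}\rho_i .$$
Revealing $U_0,S_0,U_1,S_1,\dots,U_\ell,S_\ell$ in turn gives a martingale for $f$. The $\rho_i$ are some of its increments, and $f^*$ is the sum of the others. Thus
$$\sum_i\|\rho_i\|_r^2\le1,\qquad \|f^*\|_r^2=e_r(U_0)+\sum_i\delta_i .$$
Summing (8) over $r$ gives
$$\sum_{r\le J'}\mathbb E_{\omega,\sigma}\big[a_j\|f^*\|_r^2\big]\le2\ell+8. \tag{9}$$

**Step 3: the observer cannot predict the rest.** Continue to condition on $\mathcal A_r$. Let $V$ be any finite-valued variable that is conditionally independent of $S_i$ given $U_{i+1}$, with a joint law determined by $\mathcal A_r$. We claim that
$$\big\|\mathbb E[\rho_i\mid V]\big\|_r^2\le2\beta_iI(V;U_{i+1}). \tag{10}$$
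Since $\rho_i$ is a function of $(\omega,U_{i+1},S_i)$, we may regard $V$ as generated from $U_{i+1}$. The left side of (10) is then at most
$$\big\|\mathbb E[\rho_i\mid U_i,S_i,V]\big\|_r^2=e_r(U_i,S_i,V)-e_r(U_i,S_i).$$
By optimality of $S_i$, this is at most $2\beta_iI(V;U_{i+1}\mid U_i,S_i)\le2\beta_iI(V;U_{i+1})$, as claimed.

Write $Z=Z_j$, and let $i\le i'<\ell$. Draw a copy $\tilde V$ of $(U_{i+1},S_i)$ from its conditional law given $Z$, using fresh randomness. Let $\tilde\rho_i$ be $\rho_i$ evaluated at this copy. By data processing,
$$I(\tilde V;U_{i'+1})\le I(\tilde V;Z)=I(U_{i+1};Z).$$
Applying (10) at level $i'$ gives
$$
\begin{aligned}
\big|\langle\mathbb E[\rho_i\mid Z],\mathbb E[\rho_{i'}\mid Z]\rangle_r\big|&=|\langle\tilde\rho_i,\rho_{i'}\rangle_r|\le\|\rho_i\|_r\,\big\|\mathbb E[\rho_{i'}\mid\tilde V]\big\|_r\\
&\le2\cdot2^{-(i'-i)/2}\,\|\rho_i\|_r\sqrt{\beta_{i+1}I(U_{i+1};Z)} .
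\end{aligned}
$$
Sum over all pairs, using $4/(1-2^{-1/2})<14$ and Cauchy–Schwarz:
$$\Big\|\mathbb E\Big[\sum_i\rho_i\,\Big|\,Z\Big]\Big\|_r^2\le14\Big(\sum_i\beta_iI(U_i;Z)\Big)^{1/2}.$$

Given $\mathcal A_{r-1}$, the chain $(U_i)$ is fixed, $j$ is uniform on at least $J/2$ indices, and $\omega_j$ has its original law. So (4) and (7) give
$$\mathbb E_{\omega,\sigma}\Big[a_j\sum_i\beta_iI(U_i;Z)\Big]\le4\eta D/J.$$
Another use of Cauchy–Schwarz yields
$$\mathbb E_{\omega,\sigma}\Big[a_j\big\|\mathbb E[f-\mathbb Ef-f^*\mid Z]\big\|_r^2\Big]\le28D\sqrt\eta/J. \tag{11}$$

**Step 4: averaging.** Choose $r$ uniformly from $\{1,\dots,J'\}$. Then $\sigma(r)$ is uniform and independent of $\omega$. Let $f_j^\sharp(\omega,\Theta)$ be the mean of $f^*$ over $r$, $\sigma$ and the auxiliary variables, given $\omega$, $\Theta$ and $\sigma(r)=j$.

The auxiliary variables are conditionally independent of $Z_j$ given $\Theta$. Jensen's inequality therefore turns (9) and (11) into (5). The triangle inequality gives (6). ∎

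### C. Proof of Theorem 2

Put $\Lambda=\log(KB)$. The hypothesis $\Lambda=o(\sqrt d)$ implies $d\ge\log K$ for large $K$. We first show that, given the genie, a destination's new signal is almost independent of what its group already knows.

**Lemma 7.** *Assume $\Lambda=o(\sqrt d)$. Take a partition into groups of size at most $2b$, where $b\le K/d^3$. Let $G$ be given by Lemma 5 with $\eta=d^{-3}$. For $k\in g$, let $O_k[t]=(V_g[t],M_{\mathcal N(g\setminus k)}[t])$. Then, uniformly in $t$, the partition and the code,*
$$\frac1K\sum_kI\big(Y_k[t];O_k[t]\mid G[t],\Pi_t\big)=o(1).$$

*Proof.* Condition on $(\Pi_{t-1},G[t])$ and drop the index $t$. The matrix $\mathbf H$ is independent of the buffers and of all $V_g$. It plays the role of $\omega$, and $\mathbb E$ denotes expectation for fixed $\mathbf H$.

Fix $\xi\in\mathbb R^T$. Until the last part of the proof, implied constants may depend on $\xi$. For $n\in\mathcal N(k)$, put
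$$u_{kn}=\exp(\mathrm i\,h_{kn}\,\xi\cdot X_n),\qquad \bar u_{kn}=\mathbb Eu_{kn}.$$
The power constraint gives $|u_{kn}-1|=O(d^{-1/2})$. Define
$$\Delta_k(\xi)=\mathbb E\,\Big|\,\mathbb E\Big[\prod_nu_{kn}\,\Big|\,O_k\Big]-\prod_n\bar u_{kn}\Big|=\mathbb E\Big[\theta_k\Big(\prod_nu_{kn}-\prod_n\bar u_{kn}\Big)\Big],$$
where $\theta_k$ is a suitable function of $(\mathbf H,O_k)$ of modulus one.

Call $k$ *isolated* if $\mathcal N(k)$ and $\mathcal N(g\setminus k)$ are disjoint. This fails with probability at most $2bd^2/K\le2/d$. For isolated $k$ and $x\in[0,1]$, let
$$\psi_k=\theta_k\prod_{n\in\mathcal N(k)}\big(xu_{kn}+(1-x)\bar u_{kn}\big),$$
and let $\psi_{kn}$ be the same product with the factor $n$ omitted. For other $k$, put $\psi_k=0$. Both $\psi_k$ and $\psi_{kn}$ have modulus at most one, and $|\psi_k-\psi_{kn}|=O(d^{-1/2})$. Differentiating in $x$ gives, for isolated $k$,
$$\Delta_k(\xi)=\int_0^1\sum_{n\in\mathcal N(k)}\mathbb E\big[\psi_{kn}(u_{kn}-\bar u_{kn})\big]\,dx. \tag{12}$$
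We bound the integrand by applying Lemma 6 at both ends of each link. Below, $\sum'$ runs over pairs $(k,n)$ with $k$ isolated and $n\in\mathcal N(k)$.

*At the relay.* Fix $n$, and take $\Theta=M_n$ and $D=d$. Let $\omega_g$ be the rows of $\mathbf H$ in group $g$, and put
$$a_g=\mathbf 1_{\{n\in\mathcal N(g)\}},\qquad Z_g=(V_g,M_{\mathcal N(g)\setminus n}).$$
The indicator $a_g$ is independent of $\mathcal N(g)\setminus n$ and has mean at most $|g|p$. So (3) implies (4).

Take for $f$ the vector $(e^{\mathrm iy\,\xi\cdot X_n}-1)_{y\in\mathcal F}$, multiplied by $\sqrt d$ and by a constant that makes $|f|\le1$. Reading off the coordinate $y=h_{kn}$ gives
$$u_{kn}-\bar u_{kn}=u_{kn}^\sharp+u_{kn}^\flat,$$
where $u_{kn}^\sharp$ is a function of $(\mathbf H,M_n)$ with mean zero. A relay is linked to at most one isolated destination in each group. Summing (5) over $n$ therefore gives
$$\mathbb E_{\mathbf H}{\sum}'\|u_{kn}^\sharp\|^2=O(K\Lambda/d),\qquad \mathbb E_{\mathbf H}{\sum}'\big\|\mathbb E[u_{kn}^\flat\mid V_g,M_{\mathcal N(g)\setminus n}]\big\|^2=O(K\sqrt\eta). \tag{13}$$

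For isolated $k$, $\psi_{kn}$ is a function of $(\mathbf H,V_g,M_{\mathcal N(g)\setminus n})$. The expected number of pairs is at most $Kd$. Cauchy–Schwarz gives
$$\mathbb E_{\mathbf H}{\sum}'\big|\mathbb E[\psi_{kn}u_{kn}^\flat]\big|=O\big(Kd^{1/2}\eta^{1/4}\big)=O(Kd^{-1/4}). \tag{14}$$

*At the destination.* Fix $k$ and $x$. Take $\Theta=(M_1,\dots,M_K)$, $D=d$ and $f=\mathbb E[\psi_k\mid\Theta]$. Let $\omega_n=h_{kn}$, let $\omega_0$ be the other rows, and put $a_n=\mathbf 1_{\{h_{kn}\ne0\}}$ and $Z_n=M_n$.

The set $A_g$ is nonempty with probability at least $1/2$, and a random element of it is then a uniform relay. So (3) implies (4) with $2\eta$ in place of $\eta$. By (6),
$$\mathbb E_{\mathbf H}\sum_{n\in\mathcal N(k)}\big\|\mathbb E[\psi_k\mid M_n]-\mathbb E\psi_k\big\|^2=O(\Lambda).$$
Since $u_{kn}^\sharp$ is a mean-zero function of $M_n$,
$$\big|\mathbb E[\psi_{kn}u_{kn}^\sharp]\big|\le\|u_{kn}^\sharp\|\Big(\big\|\mathbb E[\psi_k\mid M_n]-\mathbb E\psi_k\big\|+O(d^{-1/2})\Big).$$
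By (13) and Cauchy–Schwarz, these terms have expected sum $O(K\Lambda/\sqrt d)$. Together with (12) and (14), this proves
$$\frac1K\,\mathbb E_{\mathbf H}\sum_k\Delta_k(\xi)=O\big(\Lambda/\sqrt d+d^{-1/4}\big)=o(1). \tag{15}$$

*From characteristic functions to entropy.* Let $q$ be the density of $Y_k$, and let $q_o$ be its density given $O_k=o$. Both are bounded by $1$. Put $\varepsilon_o=\sup_y|q(y)-q_o(y)|$. Fourier inversion bounds the mean of $\varepsilon_o$ by
$$2\int e^{-|\xi|^2/2}\Delta_k(\xi)\,d\xi .$$
Since $\Delta_k\le2$, (15) and dominated convergence show that this is $o(1)$ on average over $k$ and $\mathbf H$, uniformly in the conditioning.

Fix a radius $\varrho\ge1$. Inside the ball of that radius, use $|s\ln s-s'\ln s'|\le2\sqrt{|s-s'|}$ for $s,s'\in[0,1]$. Outside it, use $-q_o\ln q_o\ge0$ and $-q\ln q\le q\ln(1/w)+w$, with $w(y)=(1+|y|)^{-T-1}$. This gives
$$h(q)-h(q_o)=O\big(\varrho^T\sqrt{\varepsilon_o}\big)+O\big((1+\mathbb E|Y_k|^2)/\varrho\big)$$
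as an upper bound. Average over everything and use (1). Letting first $K\to\infty$ and then $\varrho\to\infty$ proves the lemma. ∎

We now apply Lemma 7 at many group sizes. Let
$$m=\Big\lfloor\frac{\log K}{5\log d}\Big\rfloor,\qquad b_j=\lceil d^{5j}\rceil\quad(0\le j\le m).$$
For each $j$, partition the destinations into groups with sizes between $b_j$ and $2b_j$. For $0\le j<m$, let $G_j$ be the genie of Lemma 7 for partition $j$. By (2),
$$I(W;G_j[\tau]\mid\Pi_\tau)=O(b_jd^4\tau)=O(b_{j+1}\tau/d).$$
Let $G_{-1}$ be constant. For $-1\le j<m$, define
$$\alpha_j=\frac1{KT\tau}\sum_{k,t}\big[h(Y_k[t]\mid G_j[t],\Pi_t)-h(N_k[t])\big],$$
and put $\alpha_m=0$. By (1), $\alpha_{-1}\le C_0$.

Consider a group $g$ of partition $j$. Independence of the messages gives
$$\sum_{k\in g}I(W_k;Y_k\mid\Pi_\tau)\le h(Y_g\mid\Pi_\tau)-h(Y_g\mid W_g,\Pi_\tau).$$
For the first term, we reveal the previous genie:
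$$h(Y_g\mid\Pi_\tau)\le\sum_{k\in g,\,t}h(Y_k[t]\mid G_{j-1}[t],\Pi_t)+O(b_j\tau/d).$$
For the second term, use the chain rule over $t$ and then over $k\in g$. The current outputs of the other members of $g$ are functions of $O_k[t]$, $\Pi_t$ and independent noise. Hence, for $j<m$,
$$h(Y_g\mid W_g,\Pi_\tau)\ge\sum_{k\in g,\,t}h(Y_k[t]\mid O_k[t],G_j[t],\Pi_t).$$
For $j=m$, we bound this term below by the entropy of the noise.

Sum over the at most $K/b_j$ groups and apply Lemma 7. Uniformly in $j$,
$$R\le\alpha_{j-1}-\alpha_j+o(1),\qquad 0\le j\le m.$$
Averaging these $m+1$ inequalities gives $R\le C_0/(m+1)+o(1)$. The theorem follows with $C=5C_0$. ∎

### D. Proof of Theorem 3

It suffices to prove $R\le c/(2c+1)+o(1)$ in case (a), and $R=o(1)$ in case (b), along every sequence with $p\to0$, $d\to\infty$ and $\log B=o(d)$.

Apply Lemma 5 with singleton groups and $\eta=\sqrt p$. Then
$$I(W;G[\tau]\mid\Pi_\tau)=O(\sqrt p\,K\tau)=o(K\tau).$$
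Fix $\delta\in(0,1)$. As before, condition on $(\Pi_{t-1},G[t])$, and compute entropies and expectations for fixed $\mathbf H$.

Call $\xi\in\mathbb F_2^T$ *quiet* if $\sum_nH(\xi\cdot X_n)\le\delta K$. Let $\mathcal L$ be the span of the quiet vectors, and put $\mu=T-\dim\mathcal L$. Let $Y_k'=(\xi\cdot Y_k)_{\xi\in\mathcal L}$. The space $\mathcal L$ has a basis of quiet vectors, so
$$H(Y_1',\dots,Y_K')\le\delta KT,\qquad H(Y_k\mid Y_k')\le\mu. \tag{16}$$
We claim that, uniformly in the conditioning,
$$\frac1K\,\mathbb E_{\mathbf H}\sum_k\big[\mu-H(Y_k\mid Y_k',V_k)\big]=o(1). \tag{17}$$

To prove this, fix $\xi$ and put
$$\chi_n=(-1)^{\xi\cdot X_n},\qquad e_{kn}=\big\|\mathbb E[\chi_n\mid V_k,M_{\mathcal N(k)\setminus n}]-\mathbb E\chi_n\big\|.$$
Apply (6) at each relay, exactly as in Lemma 7, with $f=\chi_n$. It gives
$$\mathbb E_{\mathbf H}\sum_k\sum_{n\in\mathcal N(k)}e_{kn}^2=O\big(K\log(dB)+Kd\sqrt\eta\big)=o(Kd).$$
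By Cauchy–Schwarz, the same sum without the squares is also $o(Kd)$.

If $\xi\notin\mathcal L$, then the set $\mathcal S$ of relays with $H(\xi\cdot X_n)\ge\delta/2$ has size at least $\delta K/2$. These relays satisfy $|\mathbb E\chi_n|\le\zeta$, where $\zeta<1$ depends only on $\delta$.

The set $\mathcal S$ depends on $\mathbf H$, so we need a statement about all sets of this size. For a fixed set, the Chernoff bound shows that a destination has fewer than $\delta d/4$ neighbors in it with probability at most $e^{-\delta d/16}$. Destinations are independent. By a union bound, except with probability $4^Ke^{-\delta K\sqrt d/16}$, every such set has at most $K/\sqrt d$ exceptional destinations.

Fix an integer $s$, and let $k$ be a destination that is not exceptional for $\mathcal S$. Choose the $s$ relays in $\mathcal N(k)\cap\mathcal S$ with the smallest $e_{kn}$. Let $\theta$ be any function of $V_k$ with $|\theta|\le1$. In $\mathbb E[\theta\prod_{n\in\mathcal N(k)}\chi_n]$, replace the chosen factors by their means, one at a time. Replacing $\chi_n$ changes the expectation by at most $e_{kn}$. Therefore
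$$\mathbb E\,\big|\mathbb E[(-1)^{\xi\cdot Y_k}\mid V_k]\big|\le\zeta^s+\frac{4s}{\delta d}\sum_{n\in\mathcal N(k)}e_{kn}.$$

Average over $k$ and $\mathbf H$. Pass to the limit along the sequence, and then let $s\to\infty$. All Fourier coefficients of the law of $Y_k$ given $V_k$ that lie outside $\mathcal L$ tend to zero in mean. So this law is, on average, within total variation $o(1)$ of one that is uniform given $Y_k'$. Since $T$ is fixed, continuity of entropy proves (17).

Let $\bar\mu$ be the mean of $\mu/T$ over all blocks and all randomness. Let $\phi$ be the expected fraction of second-hop blocks. We have $H(Y_k\mid\Pi_\tau)\le\phi T\tau$, and
$$H(Y_k\mid W_k,\Pi_\tau)\ge\sum_tH\big(Y_k[t]\mid Y_k'[t],V_k[t],G[t],\Pi_t\big).$$
With (17), these give
$$R\le\phi-\bar\mu+o(1).$$
On the other hand,
$$KT\tau R\le I(W;G[\tau]\mid\Pi_\tau)+\sum_tH\big(Y_1[t],\dots,Y_K[t]\mid G[t],\Pi_t\big), \tag{18}$$
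so (16) gives
$$R\le\bar\mu+\delta+o(1).$$
The first-hop cut gives $R\le c(1-\phi)$. Adding the first two bounds and eliminating $\phi$ yields $(2+1/c)R\le1+\delta+o(1)$. Since $\delta$ is arbitrary, this proves (a).

For (b), inequality (18) holds with $\hat W_k[t]$ in place of $Y_k[t]$. Under the conditioning above, $\hat W_k[t]$ is a function of $V_k$ and also a function of $Y_k$. Hence
$$H(\hat W_k[t]\mid Y_k')\le I(V_k;Y_k\mid Y_k')\le\mu-H(Y_k\mid Y_k',V_k).$$
Now (16) and (17) give $R\le\delta+o(1)$. ∎

## VII. Conclusion

In the networks studied here, the queue explosion identified in [1] is caused by causality, and no choice of code or queue-architecture removes it. Seeing a few blocks ahead makes constant buffers sufficient. Without that knowledge, a constant fraction of capacity can require a stretched-exponential backlog in the AWGN network, and approaching capacity can require an exponential backlog in the binary network. With many relays, a small set of encoding schemes can therefore cost most of the rate.

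The results have three limits. The coherence time is fixed as the network grows. Most links must be blocked in each block, so fully connected Rayleigh fading is not covered. Finally, the lower bounds on $\log B$ are of order $\sqrt d$ and $d$, while the upper bound is of order $Kd\log K$, so the exact exponent remains open.
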